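# A Sharp Growth Threshold for Blow-up of the Primary Form of the First Evolution Equation

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **The first evolution equation seeks an optimal control by descending the squared residual of the optimality conditions along a variation time. We determine for which growth rates of the drift its primary form is guaranteed to exist for all variation time. The problems have a fixed horizon, smooth data, dynamics $\dot x=a(x,t)+Bu$ and a quadratic control cost. The weights are scalar, and the constant gains do not mix the controls with the other variables. For a positive, continuous, nondecreasing $G$, the bound $|a|=O(G(|x|))$ guarantees global existence if and only if $\int_1^\infty\sqrt{\rho/G(\rho)}\,\mathrm d\rho=\infty$. Thus cubic drifts never cause blow-up. An explicit planar quartic drift does, in a problem with a unique extremal, from an open set of guesses. The initial residual can be made arbitrarily small by the choice of the initial state, and the compact form converges exponentially from the same control guesses. The quartic drift also makes the gradient flow of the Freidlin–Wentzell action blow up.**

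## I. INTRODUCTION

Few Optimal Control Problems (OCPs) can be solved in closed form, and numerical methods based on the optimality conditions usually need a good initial guess [1]. The Variation Evolving Method (VEM) [2] is designed to remove this need. It moves the guess along an artificial variation time $\tau$ so as to reduce the squared residual of those conditions. The resulting Evolution Partial Differential Equation (EPDE) is called the first evolution equation. Zhang, Liao and Qian [3] give two forms of it. The primary form evolves the states, costates and controls, while the compact form evolves the controls and recovers the states and costates by integration. Both are asserted to meet the optimality conditions as $\tau\to+\infty$ from any guess.

Squaring the optimality conditions is known to be capable of creating spurious stationary points [4]. A more basic question, not examined in Refs. [2] and [3], is whether the solution exists for all $\tau$. Related flows of curves have been studied for Lipschitz drifts [5], on compact manifolds [6], and for drifts with a gradient structure [7]. We know of no earlier growth threshold or blow-up example for the first evolution equation.

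In this paper the threshold is found for the primary form, in the class of Problem 1 below. Theorem 1 gives global existence whenever the outward component of the drift is at most $G(|x|)$ and

$$\mathcal I(G):=\int_1^\infty\sqrt{\rho/G(\rho)}\,\mathrm d\rho=\infty. \tag{1}$$

Theorem 2 gives blow-up for an autonomous planar quartic drift. Theorem 3 gives blow-up, with a scalar time-dependent drift, for every $G$ that violates Eq. (1). For the growth $\rho^3(\log\rho)^k$, the guarantee therefore holds exactly when $k\le2$. In both examples an optimal solution exists, and the blow-up survives small perturbations of all the variables.

The idea that a small energy in the wrong homotopy class forces a singularity comes from the harmonic map heat flow [8], where stable blow-up is also known [9]. Here we implement it through a lower bound on the gradient that does not depend on the amplitude of the state.

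Section II sets up the equation. Section III proves global existence and a blow-up criterion, and Section IV constructs the examples. Section V treats the action flow.

## II. PRELIMINARIES

### A. OCP definition

**Problem 1**: On a fixed horizon $[t_0,t_f]$, minimize

$$J=\varphi(x(t_f))+\int_{t_0}^{t_f}\left(\ell(x,t)+\tfrac12|u|^2\right)\mathrm dt$$

subject to

$$\dot x=a(x,t)+Bu,\qquad x(t_0)=x_0,\qquad g(x(t_f))=0 .$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $B$ is constant, and $a,\ell,\varphi,g$ are $C^\infty$. The constraint $g\in\mathbb R^q$ may be absent.

No global Lipschitz bound is imposed. Ref. [3] asks for Lipschitz dynamics, which we read locally, as its Brachistochrone example requires. Globally Lipschitz drifts are covered by Theorem 1.

### B. The primary formulation

Let $H=\ell+\frac12|u|^2+\lambda\cdot(a+Bu)$, let $y=(x,\lambda)$, and let $\pi$ be the multiplier of $g$. Define

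$$r=\dot x-a-Bu,\qquad s=\dot\lambda+H_x,\qquad h=u+B^{\mathrm T}\lambda,\qquad d=\dot x-a=r+Bu .$$

With $\|\cdot\|$ the $L^2$ norm and positive weights $\omega_0,\omega_g,\omega_f$, the functional of Ref. [3] is

$$\bar J=\omega_0|x(t_0)-x_0|^2+\Theta+\|r\|^2+\|s\|^2+\|h\|^2,$$

where $\Theta=\left(\omega_g|g|^2+\omega_f|\lambda-\varphi_x-g_x^{\mathrm T}\pi|^2\right)\big|_{t_f}$. The gradient $z$ of $\bar J/2$ has the interior components

$$z_x=-\dot r-a_x^{\mathrm T}r+H_{xx}s,\qquad z_\lambda=-\dot s+a_xs+Bh,\qquad z_u=h-B^{\mathrm T}r \tag{2}$$

and the finite-dimensional components

$$z_0=\big(\omega_0(x-x_0)-r,\,-s\big)\big|_{t_0},\qquad z_f=(r,s)|_{t_f}+\tfrac12\nabla_{y(t_f)}\Theta,\qquad z_\pi=\tfrac12\nabla_\pi\Theta. \tag{3}$$

The primary form, Eqs. (22), (23), (26) and (33) of Ref. [3], is

$$\frac{\partial w}{\partial\tau}=-\mathcal Kz,\qquad w=\big(y,u,y(t_0),y(t_f),\pi\big),\qquad \mathcal K=\operatorname{diag}(K_y,K_u,K_y,K_y,K_\pi). \tag{4}$$

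The gains are constant, symmetric and positive-definite. Since they do not mix $y$ with $u$, the equations for the two values $u(t_0)$ and $u(t_f)$ affect nothing else and are omitted.

Let $\mathcal H=L^2([t_0,t_f];\mathbb R^{2n+m})\times\mathbb R^{4n+q}$, with norm also written $\|\cdot\|$. Let $\mathcal V$ be its dense subspace in which $y\in H^1$ and the endpoint entries are the traces of $y$, with the norm of $H^1\times L^2\times\mathbb R^q$.

**Lemma 1**: Every guess in $\mathcal V$ generates a unique maximal solution $w\in C([0,\tau^*);\mathcal V)\cap C^1((0,\tau^*);\mathcal V)$ of Eq. (4), with $r,s\in H^1$ for $\tau>0$. If $\tau^*<\infty$, then $w$ is unbounded in $\mathcal V$. Moreover,

$$\frac{\mathrm d\bar J}{\mathrm d\tau}\le-2k_0\|z\|^2,\qquad \int_{\tau}^{\tau'}\|\partial_\tau w\|\le C\sqrt{(\tau'-\tau)\big(\bar J(\tau)-\bar J(\tau')\big)}, \tag{5}$$

where $k_0>0$ and $C$ depend only on the gains.

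**Proof**: Give $\mathcal H$ the inner product weighted by $\mathcal K^{-1}$. The form $Q=\|\dot x-Bu\|^2+\|\dot\lambda\|^2$ is closed on $\mathcal V$. It defines a self-adjoint operator $\mathcal A\ge0$ with $D(\mathcal A^{1/2})=\mathcal V$, on whose domain $\dot x-Bu$ and $\dot\lambda$ are in $H^1$.

In the first variation of $(\bar J-Q)/2$, derivatives of the variations occur only in $\int(-a\cdot\delta\dot x+H_x\cdot\delta\dot\lambda)\,\mathrm dt$. Integration by parts shows that the gradient of this functional is a map $\mathcal F:\mathcal V\to\mathcal H$, Lipschitz on bounded sets.

For such $\mathcal A$ and $\mathcal F$, the equation $\partial_\tau w+\mathcal Aw+\mathcal F(w)=0$ has a unique maximal solution with the stated regularity. It lies in $D(\mathcal A)$ for $\tau>0$ and continues while it is bounded in $\mathcal V$ [10, Theorems 3.3.3, 3.3.4 and 3.5.2]. The identity $\mathrm d\bar J/\mathrm d\tau=-2\langle z,\mathcal Kz\rangle$ and the Cauchy–Schwarz inequality give Eq. (5). ■

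**Definition 1**: The solution *blows up* if $\tau^*<\infty$. Its amplitude is $M(\tau)=\max_t|x(t,\tau)|$. A *growth function* is a continuous nondecreasing $G:[0,\infty)\to(0,\infty)$.

## III. THE LIFESPAN OF THE FIRST EVOLUTION EQUATION

### A. Global existence

By Eq. (5), the solution travels a finite distance in $\mathcal H$ in finite variation time. A bound on the drift prevents a high peak of the state from being too narrow, so raising the peak uses up a definite part of that distance.

**Theorem 1**: In Problem 1, let $x\cdot a(x,t)\le|x|G(|x|)$ for a growth function $G$. If $\mathcal I(G)=\infty$, every solution of Eq. (4) exists for all $\tau\ge0$. If a solution blows up, then as $\tau\uparrow\tau^*$,

$$M(\tau)\to\infty,\qquad\int_{4M(\tau)}^\infty\sqrt{\rho/G(\rho)}\,\mathrm d\rho=o\big(\sqrt{\tau^*-\tau}\big). \tag{6}$$

**Proof**: Suppose $\tau^*<\infty$. By Eq. (5), $\bar J$ and $\|w\|$ are bounded, so $|x(t_0)|$ and $\int|d|\,\mathrm dt$ are at most some $D\ge1$. If $M$ were bounded, then $\dot x=a+d$ and $\dot\lambda=s-\ell_x-a_x^{\mathrm T}\lambda$ would be bounded in $L^2$, contrary to Lemma 1. Hence $M$ is unbounded.

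Fix $\tau_0<\tau^*$ and put $\rho_j=4^j\max(M(\tau_0),D)$. For $j\ge1$, let $\tau_j$ be the first variation time after $\tau_0$ at which $M=\rho_j$. There is an interval $T_j$ on which $|x(\cdot,\tau_j)|$ rises from $\rho_j/2$ to $\rho_j$ and stays between these values. On it, $\frac{\mathrm d}{\mathrm dt}|x|\le G(\rho_j)+|d|$. Since $D\le\rho_j/4$, we obtain $|T_j|\ge\rho_j/(4G(\rho_j))$. Also $M(\tau_{j-1})\le\rho_j/4$, so

$$\|x(\cdot,\tau_j)-x(\cdot,\tau_{j-1})\|\ge\frac18\sqrt{\frac{\rho_j^3}{G(\rho_j)}}\ge\frac1{48}\int_{\rho_j}^{\rho_{j+1}}\sqrt{\rho/G(\rho)}\,\mathrm d\rho .$$

Sum over $j$ and use Eq. (5). Because $\bar J$ has a limit at $\tau^*$, the integral from $\rho_1$ to $\infty$ is finite and is $o(\sqrt{\tau^*-\tau_0})$. Thus $\mathcal I(G)<\infty$ and $\rho_1\to\infty$ as $\tau_0\uparrow\tau^*$, which gives Eq. (6). ■

**Remark 1**: The theorem covers all polynomial drifts of degree at most three, with no growth restriction on $\ell$, $\varphi$ or $g$. It makes no claim about convergence.

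**Remark 2**: If $a=\nabla\Phi(x)$, then $\|\dot x\|^2\le\|d\|^2+2\Phi(x(t_f))-2\Phi(x(t_0))$, and there is no blow-up whatever the growth. An autonomous example therefore needs $n\ge2$.

### B. A criterion for blow-up

From now on $B$ is the identity, $\ell=0$, $g$ is absent, and $\varphi$ vanishes near the terminal states considered. Eqs. (2) and (3) give

$$\dot s=a_xs+f,\qquad f:=r+z_u-z_\lambda,\qquad d=2r+z_u-\lambda, \tag{7}$$

$$|s(t_0)|,\quad|r(t_f)|,\quad|\omega_0(x(t_0)-x_0)-r(t_0)|,\quad|s(t_f)+\omega_f\lambda(t_f)|\ \le\ \|z\|. \tag{8}$$

A symmetry of the drift yields identities of Noether type.

**Lemma 2**: Let $r,s\in H^1$, and let $V(x,t)$ be smooth near the path, with $V_t+V_xa=a_xV$. Put $N_V=r\cdot V-\lambda\cdot V_xs$. Then

$$\tfrac{\mathrm d}{\mathrm dt}(\lambda\cdot V)=s\cdot V+\lambda\cdot V_xd, \tag{9}$$

$$\dot N_V=-z_x\cdot V+r\cdot V_xd-s\cdot V_xs-\lambda\cdot V_{xx}(d,s)-\lambda\cdot V_xf. \tag{10}$$

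**Proof**: Along the path, $\frac{\mathrm d}{\mathrm dt}V=a_xV+V_xd$ and $\dot\lambda=s-a_x^{\mathrm T}\lambda$. This gives Eq. (9). With Eq. (2) it also gives

$$\tfrac{\mathrm d}{\mathrm dt}(r\cdot V)=\lambda\cdot a_{xx}(s,V)-z_x\cdot V+r\cdot V_xd .$$

Differentiating the relation for $V$ with respect to $x$ yields

$$\tfrac{\mathrm d}{\mathrm dt}(V_xs)=a_{xx}(s,V)+a_xV_xs+V_{xx}(d,s)+V_xf .$$

In $\dot N_V$, the terms containing $a_x$ and $a_{xx}$ cancel. ■

Consider a family of problems that differ only in $x_0$, indexed by a small $\eta>0$.

**Definition 2**: A point $w\in\mathcal V$ is *$\varepsilon$-small* if $\eta$, $\sqrt{\bar J}$, $\|u\|$ and $|\lambda(t_0)|$ are all at most $\varepsilon$.

At such a point, $\|r\|$, $\|s\|$, $\|\lambda\|$, $\|d\|$, $|\lambda(t_f)|$ and $|x(t_0)-x_0|$ are $O(\varepsilon)$. If $\|z\|\le\varepsilon$, so is $\|f\|$.

**Lemma 3**: Suppose that there are a function $b(x,t)$ and constants $C_0\ge1$, $\varepsilon_0>0$, independent of $\eta$, with the following properties.

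i) There is a $C_0\eta$-small guess $\tilde w$ such that every point joined to it by a continuous path of $\varepsilon_0$-small points in $\mathcal V$ has $b(x(t),t)\le0$ for some $t$.

ii) Every $\varepsilon$-small point with $r,s\in H^1$ and $\|z\|\le\varepsilon\le\varepsilon_0$ satisfies

$$\max_t|b(x(t),t)-\eta|\le C_0\delta,\qquad\delta:=\|z\|+\varepsilon^2 .$$

Then, for all small $\eta$, every guess in some $\mathcal V$-ball about $\tilde w$ has $\tau^*\le\bar\tau:=9C_0^4/k_0$.

**Proof**: Choose a ball of $2C_0\eta$-small points, and suppose that one of them has $\tau^*>\bar\tau$. By Eq. (5), its solution is $\varepsilon$-small on $[0,\bar\tau]$ with $\varepsilon=C_1\eta$, where $C_1\ge1$ is independent of $\eta$. At each $\tau\in(0,\bar\tau]$, either $\|z\|>\varepsilon$, or i) and ii) give $\eta\le C_0(\|z\|+C_1^2\eta^2)$. For small $\eta$, both cases imply $\|z\|\ge\eta/(2C_0)$. Hence

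$$\bar J(\bar\tau)\le4C_0^2\eta^2-\frac{k_0\bar\tau\eta^2}{2C_0^2}<0,$$

which is impossible. ■

## IV. BLOW-UP EXAMPLES

Below, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are independent of $\eta$, $\varepsilon$ and $w$. In particular, they do not depend on the amplitude. The number $\varepsilon_0$ is decreased as needed.

### A. A quartic drift

**Example 1**: Minimize $J=\frac12\int_{-1/3}^{1/3}|u|^2\mathrm dt$, with free terminal state, subject to

$$\dot x=(x_1^2+x_2^2)\begin{bmatrix}x_1^2-\frac15x_2^2\\[2pt] \frac65x_1x_2\end{bmatrix}+u,\qquad x(-\tfrac13)=\begin{bmatrix}\sqrt{1-\eta^2}\\ \eta\end{bmatrix}. \tag{11}$$

In polar coordinates the drift is $\dot\rho=\rho^4\cos\theta$, $\dot\theta=\frac15\rho^3\sin\theta$. Define

$$b=\rho^{-1/5}\sin\theta,\qquad\sigma=\rho^{-3}\chi(\theta),\qquad\chi=-5\cos\theta\int_0^1(\sin^2\theta+v^2\cos^2\theta)^7\mathrm dv .$$

Where $\sin\theta\ne0$, we have $\chi=-5\sin^{15}\theta\int_0^{\cot\theta}(1+v^2)^7\mathrm dv$, so $\frac15\chi'\sin\theta-3\chi\cos\theta=1$. Consequently

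$$\nabla b\cdot a=0,\qquad\nabla\sigma\cdot a=1. \tag{12}$$

The uncontrolled trajectory $\hat x$ has $b=\eta$ and hence $\rho\le\eta^{-5}$. It exists on the whole horizon and is optimal. It is the only extremal, since $\lambda(t_f)=0$ forces $\lambda=u=0$.

Let $\tilde w$ consist of the mirror image $(\hat x_1,-\hat x_2)$, with $\lambda=u=0$. Its only error is in the initial condition, and $\bar J(\tilde w)=4\omega_0\eta^2$. We verify Lemma 3 for this guess.

*Step 1: the shape of a small point.* The map $\Gamma=(\sigma,b^{15})$ is smooth and nonzero off the origin, and homogeneous of degree $-3$. Thus $|\Gamma|\asymp\rho^{-3}$. Follow the state of an $\varepsilon$-small point from $t_0$, noting that $\chi(0)=-\frac13$. While $|\Gamma|\le1$, we have $\rho\ge c$, and Eq. (12) gives

$$|\sigma-t|+|b|\le C\varepsilon. \tag{13}$$

This keeps $|\Gamma|<1$, so both bounds hold on the whole horizon. In particular, $x(t_f)=(-1,0)+O(\varepsilon)$.

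The total change of $\theta$ is therefore close to an odd multiple of $180^\circ$. It depends continuously on the point, and it is close to $-180^\circ$ for $\tilde w$. For a state that stays in the half-plane $b>0$, it is close to $+180^\circ$. This proves i).

Choose $t_*$ with $\sigma(x(t_*))=0$, and put $A=\rho(t_*)$. Since $|\dot\Gamma-(1,0)|\le C|\Gamma||d|$, Gronwall's inequality shows that $\Gamma$ equals $(t-t_*,\,b(x(t_*))^{15})$ up to a relative error $O(\varepsilon)$. Hence

$$\rho(t)^{-3}\asymp|t-t_*|+A^{-3}. \tag{14}$$

Let $E_t$ be the interval from $t$ to the endpoint on the same side of $t_*$. Then $\rho\le C\rho(t)$ on $E_t$, and

$$\int_{t_0}^{t_f}\rho^k\le C\quad(0\le k<3),\qquad\int_{E_t}\rho^k\le C\rho(t)^{k-3},\quad\int_{t_0}^{t_f}\rho^k\asymp A^{k-3}\quad(k>3). \tag{15}$$

Define $Y$ by $\nabla\sigma\cdot Y=0$ and $\nabla b\cdot Y=1$. It is homogeneous of degree $6/5$, so $\|Y\|\le C$. This is the estimate that would fail for a cubic drift. The fields $a$ and $Y$ are the coordinate fields of $(\sigma,b)$, so Lemma 2 applies to both. For every vector $v$,

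$$|v|\le C\big(\rho^{-4}|a\cdot v|+\rho^{-6/5}|Y\cdot v|\big), \tag{16}$$

$$\big|\nabla b\cdot v-|\nabla b|^2\,Y\cdot v\big|\le C\varepsilon\rho^{-1}|v|. \tag{17}$$

Eq. (16) follows from homogeneity. For Eq. (17), note that $\sigma$ is even and $b$ is odd in $x_2$. So $\nabla b-|\nabla b|^2Y$ vanishes on $x_2=0$ and is $O(\rho^{-6/5}|\sin\theta|)=O(\rho^{-1}|b|)$.

*Step 2: the costate.* Assume now the hypotheses of ii), and put $R=\max\rho^{6/5}|\lambda|$. Integrating Eq. (9) over $E_t$ gives

$$|\lambda\cdot Y|\le C\varepsilon(1+R),\qquad|\lambda\cdot a|\le C\varepsilon\big(\rho^{5/2}+R\rho^{9/5}\big).$$

By Eq. (16), $R\le C\varepsilon(1+R)$. Thus $|\lambda|\le C\varepsilon\rho^{-6/5}$.

*Step 3: the costate residual.* For $F=\sigma$ or $F=b$, Eqs. (7) and (12) give

$$\tfrac{\mathrm d}{\mathrm dt}(\nabla F\cdot s)=\nabla F\cdot f+F_{xx}(d,s). \tag{18}$$

Integrate from $t_0$ for $F=b$, and from $t_*$ for $F=\sigma$. With $\alpha=(\nabla\sigma\cdot s)(t_*)$, Eqs. (8) and (14) yield $|\nabla b\cdot s|\le C\varepsilon$ and $|\nabla\sigma\cdot s-\alpha|\le C\varepsilon\rho^{-4}$. Therefore $|s-\alpha a|\le C\varepsilon\rho^{6/5}$.

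Integrating Eq. (9) over the horizon gives $|\int s\cdot a|\le C\varepsilon A^{9/5}$. By Eq. (15),

$$c|\alpha|A^5\le\Big|\int\alpha|a|^2\Big|\le C\varepsilon A^{9/5}+C\varepsilon\int\rho^{26/5}\le C\varepsilon A^{11/5}.$$

Since $\rho\le CA$, it follows that $|s|\le C\varepsilon\rho^{6/5}$.

*Step 4: the state residual.* Put $S=\max\rho|r|$. Let $V$ be $a$ or $Y$, of degree $k=4$ or $6/5$. Steps 2 and 3 give $|N_V-r\cdot V|\le C\varepsilon^2\rho^{k-1}$ and

$$|\dot N_V|\le C\left(|z_x|\rho^k+(S+\varepsilon^2)|d|\rho^{k-2}+\varepsilon^2\rho^{k+7/5}+\varepsilon|f|\rho^{k-11/5}\right).$$

By Eq. (8), $|r(t_0)|\le C\varepsilon$ and $|r(t_f)|\le\|z\|$. Integrate over $E_t$ for $V=a$, and from $t_f$ for $V=Y$. This gives

$$|r\cdot a|\le C\varepsilon(1+S)\rho^3,\qquad|r\cdot Y|\le C(\delta+\varepsilon S)\rho^{1/5}.$$

By Eq. (16), $S\le C\varepsilon$. Then Eq. (17) gives $|\nabla b\cdot r|\le C\delta$.

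*Step 5: the change of $b$.* By Eq. (7), $\int|\nabla b\cdot f|\le C\delta$, so Eqs. (8) and (18) give $|\nabla b\cdot s|\le C\delta$. Eq. (17) turns this into $|Y\cdot s|\le C\delta\rho^{13/5}$, whose integral is $O(\delta)$. By Eq. (8), $(Y\cdot\lambda)(t_f)=O(\delta)$. Hence Eq. (9) gives $|Y\cdot\lambda|\le C\delta$, and Eq. (17) gives $|\nabla b\cdot\lambda|\le C\delta$. Therefore

$$\int|\dot b|=\int|\nabla b\cdot(2r+z_u-\lambda)|\le C\delta .$$

Finally, Taylor's formula and Eq. (8) give

$$b(x(t_0))-\eta=\omega_0^{-1}(\nabla b\cdot r)(t_0)+O(\delta)=O(\delta).$$

This proves ii).

**Theorem 2**: Fix the weights and gains. There is a $\bar\tau$ such that, for all small $\eta>0$, the primary form for Example 1 blows up with $\tau^*\le\bar\tau$ from every guess in a $\mathcal V$-ball about $\tilde w$. Along these solutions, $(\tau^*-\tau)M(\tau)\to\infty$. From the control of any such guess, the compact form of Ref. [3] converges exponentially in $L^2$ to the optimal control.

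**Proof**: Blow-up follows from Lemma 3 and Steps 1–5. The rate is Eq. (6) with $G=1+\rho^4$.

In the compact form the costate is identically zero, so Eqs. (56) and (60) of Ref. [3] reduce to $\partial_\tau u=-K_uu$. The controls for which the state equation is solvable on the horizon contain an $L^2$-ball about zero, and this flow preserves that ball. It remains to shrink the ball of guesses accordingly. ■

### B. A drift for every growth function beyond the threshold

Let $\mathcal I(G)<\infty$. Since $G$ may be irregular, we first smooth it by defining

$$\kappa(A)=c_*A^{-1/2}\int_1^\infty(1+A/\rho)^{-3/5}\,G(\rho)^{-1/2}\,\mathrm d\rho,\qquad A>0 .$$

By Fubini's theorem, $\int_0^\infty\kappa$ is a finite multiple of $\mathcal I(G)$. Choose $c_*$ to make it $\frac12$. The function $A\kappa^2$ is decreasing, so $\kappa(1)\le\frac12$. Moreover,

$$|\kappa^{(i)}|\le CA^{-i}\kappa\ \ (i=1,2),\qquad\kappa\ge cA^{-11/10}\ \ (A\ge1),\qquad A/\kappa^2\le CG(A/4)\ \ (A\ge8). \tag{19}$$

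The last two bounds follow by restricting the integral to $[1,2]$ and to $[A/8,A/4]$.

For $-\frac12<b<0$, define $A(b)$ by $\int_{A(b)}^\infty\kappa=-b$, so that $A'=1/\kappa$. Put $A(b)=0$ for $b\le-\frac12$ and $A(b)=\infty$ for $b\ge0$. Take smooth functions $\psi$ and $\vartheta$ with values in $[0,1]$. Let $\psi$ equal $1$ on $[-\frac12,\frac12]$ and vanish outside $[-1,1]$, and let $\vartheta$ vanish on $[0,1]$ and equal $1$ on $[2,\infty)$. Set

$$X(t,b)=b+\int_0^{A(b)}\vartheta(\alpha)\,\psi^8\!\left(t/\kappa(\alpha)^2\right)\mathrm d\alpha$$

on $\Omega=([-1,1]\times\mathbb R)\setminus(\{0\}\times[0,\infty))$.

The function $X$ is smooth, because near a point $(t,0)$ with $t\ne0$ the integrand vanishes for large $\alpha$. Its derivative $Y=X_b$ is

$$Y=1+\vartheta(A)\,\kappa(A)^{-1}\psi^8\!\left(t/\kappa(A)^2\right)$$

for $-\frac12<b<0$, and is $1$ otherwise. Also $X(0,b)\to\infty$ as $b\uparrow0$. Thus $(t,b)\mapsto(t,X)$ is a diffeomorphism from $\Omega$ onto $[-1,1]\times\mathbb R$. Write its inverse as $b(x,t)$, and define the smooth drift by

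$$a(X(t,b),t)=X_t(t,b).$$

For $|t|\ge\frac14$, we have $X=b$ and $Y=1$.

**Example 2**: Minimize $J=\varphi(x(1))+\frac12\int_{-1}^1u^2\mathrm dt$ subject to $\dot x=a(x,t)+u$ and $x(-1)=\eta\in(0,1)$. Here $\varphi$ is smooth, takes values in $[-200,0]$, vanishes for $x\ge-20$, and has $\varphi(-21)=-200$. The terminal cost serves only to make the minimum attained.

*Step 1: the growth.* We have $a=0$ if $t=0$ or $b\le-\frac12$. Otherwise, let $A_1$ be the largest $\alpha\le A(b)$ with $\kappa(\alpha)^2\ge|t|$. Then $|X_t|\le CA_1/\kappa(A_1)^2$, which is bounded if $A_1\le10$. For $\alpha\le A_1/2$ we have $\kappa(\alpha)^2\ge2|t|$. So if $A_1\ge10$, then $X\ge A_1/2-\frac52\ge A_1/4$. By Eq. (19), $|a(x,t)|\le CG(|x|)$ in all cases.

*Step 2: an optimal solution exists.* Admissible trajectories correspond to functions $b\in H^1$ with $b(-1)=\eta$ and $b(0)<0$, and then $u=Y\dot b$. Let $b$ be constant on $[-\frac14,\frac14]$ and fall at a uniform rate elsewhere to $-21$. This costs at most $22^2/3-200<-38$. Any trajectory with $b(0)\ge-1$ costs at least $\min(0,\,19^2/2-200)>-20$.

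A minimizing sequence therefore eventually has $b(0)\le-1$, and it is bounded in $H^1$ because $Y\ge1$. A subsequence converges weakly and uniformly to an admissible function. Along it $Y$ converges uniformly, so the limit is optimal by lower semicontinuity.

*Step 3: bounds on $Y$.* Where $2\le A(b)<\infty$, Eq. (19) gives $|\partial_b^i\log\kappa|\le C(A\kappa)^{-i}\le C\kappa^{-i/8}$ for $i=1,2$. Since $\psi(t/\kappa^2)\ne0$ implies $|t|\le\kappa^2$,

$$|\partial_b^iY|\le C\kappa^{-1-i/8}\psi^{8-i}=C\kappa^{-i/4}(Y-1)^{1-i/8}\le C|t|^{-i/8}Y. \tag{20}$$

The final bound also holds for $b\ge0$, $t\ne0$. For small $b<0$,

$$\int_{-1}^1Y^2\mathrm dt=2+2\kappa\!\int\psi^8+\!\int\psi^{16}=O(1),\qquad\int_{-1}^1YY_b\,\mathrm dt=\frac{\kappa'}{\kappa}\int\psi^8=O(1). \tag{21}$$

*Step 4: the criterion.* Take for $\tilde w$ the state $X(t,-\eta)$, with $\lambda=u=0$. Then $\bar J(\tilde w)=4\omega_0\eta^2$. Since $b(x,0)<0$ for every $x$, condition i) holds.

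Assume the hypotheses of ii), and write $b(t)=b(x(t),t)$. From $\dot b=d/Y$ we obtain $|b|\le C\varepsilon$ and $|b(t)-b(0)|\le C\varepsilon|t|^{1/2}$. In particular, $\varphi$ vanishes near $x(1)$. By Eq. (20), $Y(t,\beta)\le CY(t,b(0))$ for all $\beta$ between $b(0)$ and $b(t)$. So $\|Y\|\le C$ along the path.

Lemma 2 applies to $V=Y$, regarded as a function of $(x,t)$. With $P=Y_b/Y$,

$$V_x=P=O(|t|^{-1/8}),\qquad V_{xx}=P_b/Y=O(|t|^{-1/4}).$$

The functions $\zeta=s/Y$ and $\nu=\lambda Y$ satisfy $\dot\zeta=(f-\zeta Pd)/Y$ and $\dot\nu=sY+\nu Pd/Y$. Gronwall's inequality gives

$$\max|\zeta|\le C(\|z\|+\|f\|),\qquad\max|\nu|\le C(|\lambda(1)|+\|s\|). \tag{22}$$

Both are $O(\varepsilon)$, and $|\zeta(t)-\zeta(0)|\le C\varepsilon|t|^{3/8}$.

The term $Ps^2=\zeta^2YY_b$ in Eq. (10) needs a cancellation. By Eq. (20) and the two Hölder bounds,

$$\big|Ps^2-\zeta(0)^2(YY_b)(t,b(0))\big|\le C\varepsilon^2\,Y(t,b(0))^2 .$$

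Hence $\int_{-1}^1Ps^2=O(\varepsilon^2)$ by Eq. (21). The integral from $t$ to the nearer endpoint is $O(|t|^{-1/8}\|s\|^2)$. So $|\int_t^1Ps^2|\le C\varepsilon^2|t|^{-1/8}$ for either sign of $t$.

Put $S=\max|t|^{1/8}|r|Y$. Then $\int|rPd|\le C\varepsilon S$. The remaining three terms of Eq. (10) are $O(\delta)$ in $L^1$, because $\|Y\|\le C$, $|\lambda|\le C\varepsilon$ and $|\lambda s|\le C\varepsilon^2$. Integrating from $t=1$ and using $rY=N_V+P\nu\zeta$, we find $S\le C(\delta+\varepsilon S)$. Therefore $\|r\|+|r(-1)|\le C\delta$.

Now Eqs. (7), (8) and (22) show, in this order, that

$$\|f\|,\qquad\|s\|+|s(1)|,\qquad|\lambda(1)|,\qquad\|\lambda\|,\qquad\|d\|,\qquad|x(-1)-\eta|$$

are $O(\delta)$. Since $\dot b=d/Y$, this proves ii).

**Theorem 3**: Let $G$ be a growth function. The primary form exists for all $\tau$, from every guess and for every instance of Problem 1 that has an optimal solution and satisfies $|a|=O(G(|x|))$, if and only if $\mathcal I(G)=\infty$. If $\mathcal I(G)<\infty$, then for any fixed weights and gains and all small $\eta$, it blows up for Example 2 from a nonempty open set of guesses.

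**Proof**: Multiplying $G$ by a constant does not affect Eq. (1), so sufficiency is Theorem 1. The rest follows from Steps 1–4 and Lemma 3. ■

**Remark 3**: Eq. (29) of Ref. [3] is an alternative rule at $t_0$. With diagonal gains and a guess satisfying $x(t_0)=x_0$, it keeps that value fixed. The existence and blow-up results also hold on this affine subspace, once $\tilde w$ is corrected by $O(\eta)$ near $t_0$. The first component of $z_0$ was used only to estimate $x(t_0)-x_0$ and, in Example 1, to get $r(t_0)=O(\varepsilon)$. The latter also follows from Eq. (2), since $r$ and $\dot r$ are $O(\varepsilon)$ in $L^2$ near the endpoints.

## V. CONNECTIONS TO THE ACTION FLOW

Dropping the costates and controls and fixing both endpoints gives

$$\frac{\partial x}{\partial\tau}=\dot r+a_x^{\mathrm T}r,\qquad r=\dot x-a(x). \tag{23}$$

This is the $L^2$ gradient flow of the Freidlin–Wentzell action $\frac12\|r\|^2$, which the minimum action method minimizes [11]. It is also the affine geometric heat flow [5] for the Euclidean metric.

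**Theorem 4**: The conclusions of Theorem 1 hold for Eq. (23), under the same bound on the drift. For the quartic drift of Eq. (11), with the endpoints of $\hat x$ and small $\eta$, Eq. (23) blows up from a nonempty $H^1$-open set of curves with those endpoints. This happens although $\hat x$ has zero action.

**Proof**: The proofs of Lemmas 1–3 and Theorem 1 apply with $\lambda,u,s,f$ deleted and $d=r$. As the guess, take the mirror image of $\hat x$, corrected by $O(\eta)$ near both ends. Its action is $O(\eta^2)$, and i) follows from Step 1 of Example 1.

For ii), both endpoint values of $r$ are $O(\varepsilon)$, as in Remark 3. Step 4 of Example 1 then gives $\rho|r|\le C\varepsilon$ and $r\cdot Y=\mu+O(\delta)$, where $\mu=(r\cdot Y)(t_f)$. By Eq. (17), $\dot b=\mu|\nabla b|^2+O(\delta)$. Since $b=\eta$ at both ends and $\int|\nabla b|^2\ge c$, we get $\mu=O(\delta)$. Hence $|b-\eta|\le C\delta$. ■

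**Remark 4**: For the quartic drift, self-similar scaling of Eq. (23) corresponds to the amplitude $(\tau^*-\tau)^{-1/6}$. By Eq. (6), every blow-up is faster than $(\tau^*-\tau)^{-1}$, so it is of type II.

## VI. CONCLUSION

For Problem 1, a growth bound $G$ on the drift guarantees global existence of the primary form exactly when $\int^\infty\sqrt{\rho/G(\rho)}\,\mathrm d\rho$ diverges. Among polynomial drifts, the guarantee extends to degree three and no further. At degree four, the equation can blow up from a guess whose control is already optimal and whose only error is a small one in the initial state. The compact form converges on that example, so the two forms can differ in whether they produce a solution at all. Free terminal time, state-dependent input matrices and a general theory for the compact form are not treated here.
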